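# Wasserstein Ball Center in Nearly Linear Memory: A Sparse Interior Point Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The Wasserstein ball center (WBC) of $N$ discrete distributions is the distribution on a given $m$-point support whose largest Wasserstein distance to them is smallest. For inputs with $O(m)$ points each, the interior point method of Wang, Li, Yang and Ding (2025) uses $O(Nm^3+N^2m^2+N^3)$ flops per iteration and $O(Nm^2+N^2)$ memory. We give a randomized method with $\tilde O(Nm^2)$ flops per iteration and $\tilde O(Nm)$ memory, which is nearly linear in the number of input points. It reaches accuracy $\epsilon$ in $\tilde O(\sqrt{Nm})$ iterations, with polylogarithmic dependence on $1/\epsilon$. For $N\ge m$, the whole run takes $\tilde O(Nm^{2.5})$ flops in the same memory, which is asymptotically less than one iteration of the earlier method. The method keeps all transport plans sparse and leaves most inputs untouched in a typical iteration.

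## 1. Introduction

Summarizing several probability distributions by a single one is a basic task in machine learning. The Wasserstein barycenter minimizes the average transport cost to the inputs, so an atypical input can end up far from it. Wang et al. (2025) proposed to minimize the largest distance instead:

$$\min_{\mu}\ \max_{1\le t\le N} W_p(\mu,\mu_t). \tag{1}$$

They call the minimizer the **Wasserstein ball center (WBC)**.

Suppose that $\mu_t$ has $m_t$ support points and that the center has a fixed support of size $m$. Then (1) is a linear program (LP). Put $M=\sum_t m_t$. The main result of Wang et al., their Theorem 3.2, implements one iteration of an interior point method (IPM) with

$$O(m^2M+Nm^3+N^2m^2+N^3)\ \text{flops}\quad\text{and}\quad O(mM+Nm^2+N^2)\ \text{memory}.$$

This memory far exceeds the size of the input, which has only $M+m$ points. It also exceeds the size of a basic optimal solution, which has $O(M+Nm)$ nonzero entries. The reason is that an interior iterate has all $mM$ transport variables positive. We show that an IPM can avoid this.

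### 1.1. Our Main Contributions

Theorem 3.3 gives an IPM with $\tilde O(\sqrt{M+Nm})$ iterations, each using

$$\tilde O(mM+Nm^2)\ \text{flops}\quad\text{and}\quad \tilde O(M+Nm)\ \text{memory}.$$

Up to logarithms, both bounds drop by a factor of at least $m$, and the terms superlinear in $N$ disappear. Two ideas are responsible.

*Sparse iterates.* After a slight random rescaling of the constraints, only $\tilde O(m+m_t)$ variables of the $t$-th plan have non-negligible weight on the central path. This holds along the entire path at once.

*Lazy inputs.* Between two inspections of an input, its variables are affine functions of one shared vector of dimension $m+3$. A tree of quadratic forms identifies the inputs that need inspection. For $m_t=O(m)$, the average cost matrix is read only $\tilde O(\sqrt m)$ times, however large $N$ is.

The table compares bounds for $m_t=O(m)$ and omits logarithmic factors. The three general-purpose rows are the strongest high-accuracy bounds we know how to obtain by applying published solvers directly to WBC.

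| Method | Flops | Memory |
|---|---|---|
| *One iteration* | | |
| Wang et al. (2025) | $Nm^3+N^2m^2+N^3$ | $Nm^2+N^2$ |
| **Theorem 3.3(a)** | $Nm^2$ | $Nm$ |
| *Whole run* | | |
| Lee & Sidford (2015) | $N^{2.5}m^{2.5}$ | $N^2m^2$ |
| Lee & Sidford (2019), with block elimination | $N^{1.5}m^{\omega+0.5}$ | $Nm^2$ |
| Cutting planes (Jiang et al., 2020), with fast transport solves | $Nm^3$ | $Nm+m^2$ |
| **Theorem 3.3(a)** | $N^{1.5}m^{2.5}$ | $Nm$ |
| **Theorem 3.3(b)** | $Nm^{2.5}+N^{0.5}m^{\omega+0.5}$ | $Nm+m^2$ |

Like the bounds of Wang et al., ours count exact arithmetic operations and stored numbers. We do not analyze bit complexity. In particular, part (a) uses the finite termination of conjugate gradients, which rounding does not preserve. Part (b) does not use it.

### 1.2. Related works

**Wasserstein distance.** One $m\times m$ transport problem can be solved to high accuracy in $\tilde O(m^2)$ time (van den Brand et al., 2020b). First-order methods can work in nearly linear memory (Assadi et al., 2022), with a number of passes polynomial in $1/\epsilon$.

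**Wasserstein barycenter.** Ge et al. (2019) solve the normal equation of the barycenter LP in $O(Nm^3)$ flops by block elimination. Wang et al. build on that idea, and so does our equation (6). The barycenter LP is in general not a minimum-cost flow problem (Lin et al., 2020). Column generation keeps the plans sparse in practice (Friesecke & Penka, 2022).

**Interior Point Method.** Lee & Sidford (2019) use Lewis weights to obtain $\tilde O(\sqrt d)$ iterations in dimension $d$. Our centrality condition and our unequal primal and dual step lengths come from the primal–dual version of van den Brand et al. (2020a). The mixed norm and the soft-max potential are adapted from these papers and from Cohen et al. (2021). Implicit iterates with lazy updates appear in Dong et al. (2021).

For small memory, Liu et al. (2023) solve general LPs in $\tilde O(\sqrt d)$ passes and $\tilde O(d^2)$ space. For $d$-vertex flow problems, van den Brand, Song & Weng (2026) use $\tilde O(d^{1.5})$ space. For WBC we have $d=\Theta(M+Nm)$, and we need only $\tilde O(d)$ space. Our sparsity proof is an $\varepsilon$-net argument in the manner of Haussler & Welzl (1987) and Clarkson (1995).

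## 2. Preliminaries

**Some notations.** Let $a^{(t)}\in\mathbb R^{m_t}$ be the weights of $\mu_t$. Let $D^{(t)}\in[0,1]^{m\times m_t}$ be its matrix of $p$-th power distances, after one common rescaling. Our results hold for arbitrary matrices in this range. The problem is

$$\mathrm{OPT}=\min_{w,\ \Pi^{(t)}\ge0}\ \max_t\,\langle D^{(t)},\Pi^{(t)}\rangle\quad\text{s.t.}\quad \Pi^{(t)}\mathbf 1=w,\quad \Pi^{(t)\top}\mathbf 1=a^{(t)}. \tag{2}$$

An **$\epsilon$-solution** is an exactly feasible point of (2) with value at most $\mathrm{OPT}+\epsilon$.

Cost entries are evaluated on demand or read from read-only storage. One such access counts as a flop, as does a comparison, an exponential or a logarithm. The notation $\tilde O$ hides powers of $\log((M+Nm)/\epsilon)$. We write $X=\operatorname{diag}(x)$, $S=\operatorname{diag}(s)$, $\|g\|_\tau^2=\sum_e\tau_eg_e^2$ and $\|h\|_P^2=h^\top Ph$.

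**Known tools.**

- **(T1)** (Kyng & Sachdeva, 2016, followed by Richardson iteration.) Let $P\succ0$ be a graph Laplacian plus a nonnegative diagonal matrix. With probability $1-\xi$, one can build a fixed symmetric linear operator $\tilde P^{-1}$ with $P\preceq\tilde P\preceq(1+\xi)P$. Building and applying it take $\operatorname{nnz}(P)\operatorname{polylog}(\operatorname{nnz}(P)/\xi)$ flops.
- **(T2)** (Batson et al., 2012.) A sum of positive semidefinite rank-one $k\times k$ matrices is approximated within factors $\exp(\pm\delta)$ by a nonnegative combination of $O(k/\delta^2)$ of its terms.
- **(T3)** (Warren, 1968; Pollack & Roy, 1993.) A list of $n$ real polynomials of degree at most $j$ in $k$ variables has at most $O(nj)^k$ sign patterns.
- **(T4)** (Bellare & Rompel, 1994.) Let $Y$ be a sum of $k$-wise independent indicators with mean $\nu$, where $k\ge4$ is even. Then $\Pr[|Y-\nu|\ge R]\le8((k\nu+k^2)/R^2)^{k/2}$. This is at most $8\cdot2^{-k}$ when $R\ge\max(\nu,8k)$.
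- **(T5)** Conjugate gradients solves a positive definite $k\times k$ system exactly with $k$ matrix–vector products, $O(k^2)$ further flops and $O(k)$ further memory. An explicit system can be solved in $O(k^\omega)$ flops and $O(k^2)$ memory, where $\omega<2.38$ is any fixed achievable matrix multiplication exponent.

## 3. Our Optimization Framework for WBC

Section 3.1 sets up a bounded dual LP. Section 3.2 describes the algorithm, and Section 3.3 analyzes it.

### 3.1. From Minmax to a Bounded LP

Let $y=(y_1,\dots,y_N)$, where $y_t=(u_t,v_t,\lambda_t)\in\mathbb R^m\times\mathbb R^{m_t}\times\mathbb R$. We maximize $b^\top y:=\sum_t\langle a^{(t)},v_t\rangle$ subject to $N+1$ groups of constraints:

$$\begin{aligned}\text{group }t\ge1:&\quad v_{tj}-u_{ti}-D^{(t)}_{ij}\lambda_t\le0,\quad \pm u_{ti}\le2,\quad \pm v_{tj}\le5,\quad -\lambda_t\le0;\\ \text{group }0:&\quad \textstyle\sum_tu_{ti}\le0,\quad \sum_t\lambda_t\le1.\end{aligned}$$

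Write these as $s:=c-Ay\ge0$, where $A$ has $n$ rows $A_e^\top$. The rows of group $t$ span a space of dimension $d_t$, where $d_0=m+1$ and $d_t=m+m_t+1$ for $t\ge1$. Put

$$d=\sum_{t=0}^Nd_t=\Theta(M+Nm),\qquad d_{\max}=\max_td_t.$$

The primal LP is $\min\{c^\top x:A^\top x=b,\ x\ge0\}$. The entries of $x$ on the transport constraints form the plans $\Pi^{(t)}$. Its entries on group 0 form the center $w$ and a cost bound $\gamma$.

**Proposition 3.1.** *Let $y$ be feasible, and let $x\ge0$ have $w\ne0$. In $O(\operatorname{nnz}(x)+d)$ flops one obtains a feasible point of (2) with value at most $\mathrm{OPT}+x^\top s+8\|A^\top x-b\|_1$.*

The proof is in Appendix A.

### 3.2. A Sparse IPM on the LP

Fix a small absolute constant $c_0>0$, and then a large absolute constant $U_0$. Set

$$U=\max(100n/\epsilon,U_0),\qquad L=\lceil\log_2U\rceil,$$

$$\alpha=\frac1{200L^2},\quad\beta=\frac\alpha{100},\quad\kappa=\frac{10L}\beta,\quad\eta=\frac{c_0\alpha}{L\kappa},\quad\chi=\frac{\alpha^2\eta}{500\sqrt d}.$$

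**Random rescaling.** For each group $t\ge1$, draw a uniformly random polynomial of degree less than $k_t$ over $\mathrm{GF}(2^L)$. Here $k_t$ is a sufficiently large even constant times $d_tL^3$. The *level* $G_e\in\{0,\dots,L\}$ of row $e$ is the number of trailing zero bits in the polynomial's value at $e$. Levels in a group are $k_t$-wise independent, and $\Pr[G_e\ge j]=2^{-j}$. Put $r_e=\exp(G_e/L)$. In group 0 put $r_e=1$.

**The high level idea.** A *state* is a triple $(x,y,\mu)$ with $x\ge0$, $s>0$ and path parameter $\mu>0$. Let $Q$ be the support of $x$, and let $Q_t$ be its part in group $t$. Define

$$\tau_e=\frac{x_es_e}\mu,\qquad B_t=\sum_{e\in Q_t}\frac{r_e\tau_e^{1-\alpha}}{s_e^2}A_eA_e^\top,\qquad \ell_e=\frac{r_e\,A_e^\top B_t^{-1}A_e}{s_e^2}.$$

The inverse is taken on the span of group $t$. The number $\ell_e$ is defined for every row of the group, including those outside $Q_t$.

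The numbers $\sigma_e=\tau_e^{1-\alpha}\ell_e$ are leverage scores, so $\sigma_e\le1$ and $\sum_{e\in Q_t}\sigma_e=d_t$. We measure centrality by

$$F_e=\log(\tau_e/\sigma_e)=\alpha\log\tau_e-\log\ell_e\quad(e\in Q),\qquad F_e=0\quad(e\notin Q).$$

On the central path $\tau_e=\ell_e^{1/\alpha}$. A row with $\ell_e$ slightly below 1 therefore has negligible weight and need not be stored. The random factors $r_e$ prevent many rows from being near 1 together.

Call group $t$ **good** if $Q_t$ spans the group and

$$|F_e|\le\beta\ \text{ and }\ \log\ell_e\ge-\tfrac2L\quad(e\in Q_t),\qquad\log\ell_e\le-\tfrac1{2L}\quad(e\notin Q_t). \tag{3}$$

Call a state **regular** if all groups are good, $U^{-3}\le\mu\le U^5$, and $\|A^\top x\|_1\le U^2$. Put $H_t=\sum_{e\in Q_t}(x_e/s_e)A_eA_e^\top$.

The initial state has $u_{ti}=-2+\delta_0$, $v_{tj}=-5+\delta_0$ and $\lambda_t=\delta_0$, where $\delta_0=1/(10N)$. It has $\mu=1$. We set $x_e=1/s_e$ on group 0 and on the lower bounds of all variables, and $x_e=0$ elsewhere.

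**Proposition 3.2.**

*(a) In a good group, $\log\ell_e\le2\beta$ for every row, and $\sum_{e\in Q_t}\tau_e\le2d_t$.*

*(b) Let $q=S^{-1}Ah$ for any $h$. Every row $e$ of a good group $t$ satisfies $|q_e|\le2\|q_t\|_\tau$.*

*(c) The initial state is regular, with $F=0$ and $\|A^\top x\|_1\le U^2/4$.*

*(d) In a regular state $s\ge U^{-7}$. For $t\ge1$, each $P\in\{B_t,H_t\}$ has spectrum in $[U^{-21},U^{21}]$. For any constant $C$, an operator $\tilde P^{-1}$ with $P\preceq\tilde P\preceq(1+U^{-C})P$ can be built and applied in $\tilde O(|Q_t|)$ flops, with failure probability at most $U^{-10}$.*

The proof is in Appendix B. The algorithm uses two operations.

**Refreshing group $t$.**

1. For all rows of the group, compute $\hat\ell_e$ with $|\log(\hat\ell_e/\ell_e)|\le U^{-100}$.
2. Replace $Q_t$ by $\{e:\log\hat\ell_e\ge-1/L\}$. Set $x_e=0$ on leaving rows and $x_e=\mu\hat\ell_e^{1/\alpha}/s_e$ on entering rows.
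3. Record the group's state as its *snapshot*, denoted by bars: $\bar x_t,\bar y_t,\bar\mu_t$. These determine $\bar s,\bar\tau$ and $\bar H_t$ on the group. On $Q_t$, record the estimate $\hat F_e=\alpha\log\bar\tau_e-\log\hat\ell_e$.
4. Build $\tilde H_t^{-1}$ with $\bar H_t\preceq\tilde H_t\preceq(1+U^{-100})\bar H_t$. Compute the vector $\hat g_t$ defined below.

The rows of group 0 are linearly independent. There $\ell_e=\tau_e^{\alpha-1}$ and $F_e=\log\tau_e$, so no row leaves while the group is good. We take $\tilde H_0=\bar H_0$, and this refresh costs $\tilde O(m)$.

**Taking a step.** On $\mathbb R^Q$ define

$$\|g\|_{\infty,2}^2=\sum_{t=0}^N\|g_t\|_\infty^2,\qquad\|g\|^2=\|g\|_{\infty,2}^2+(30/\alpha)^2\|g\|_{\bar\tau}^2,$$

and let $\|\cdot\|_*$ be the dual norm of $\|\cdot\|$. Put $\psi=\sinh(\kappa\hat F)$, and let $\hat g$ maximize $\langle\psi,g\rangle-\frac12\|g\|^2$. This problem separates over the groups, so $\hat g_t$ changes only when group $t$ is refreshed. Its solution satisfies $\langle\psi,\hat g\rangle=\|\hat g\|^2=\|\psi\|_*^2$.

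Put $\theta=\eta/\|\hat g\|$, with $\theta=0$ if $\hat g=0$. With $\tilde H=\sum_{t=0}^N\tilde H_t$, define

$$g=-\theta\hat g,\qquad h=\tilde H^{-1}A^\top\bar Xg,\qquad q=\bar S^{-1}Ah. \tag{4}$$

Then $\|g\|\le\eta$ and $\langle\psi,g\rangle=-\eta\|\psi\|_*$. The step is

$$y\leftarrow y-(1-\alpha)h,\qquad x\leftarrow x+(1+\alpha)\bar X(g-q),\qquad\log\mu\leftarrow\log\mu\pm\chi. \tag{5}$$

**Algorithm 1: Sparse IPM for WBC.** An *iteration* takes a step, refreshes group 0, and refreshes the groups selected by the tree in Step 2 of Section 3.3.

1. Start from the initial state and refresh all groups.
2. Iterate with increasing $\mu$ until $\mu\ge U^4$.
3. Refresh all groups. Set $x\leftarrow x+\bar X\bar S^{-1}A\tilde H^{-1}(b-A^\top x)$. Refresh all groups again.
4. Iterate with decreasing $\mu$ until $\mu\le U^{-2}$.
5. Return the solution of Proposition 3.1.

### 3.3. Running the IPM in Small Time and Memory

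**Theorem 3.3.** *Let $0<\epsilon<1$. With probability at least $1-1/n$, Algorithm 1 returns an $\epsilon$-solution with $\tilde O(d)$ nonzero entries after $\tilde O(\sqrt d)$ iterations. It makes $\tilde O(\sqrt{Nd})$ scans of individual cost matrices in total. It can be implemented in either of the following ways.*

*(a) Every iteration takes $\tilde O(md)$ flops, and the memory is $\tilde O(d)$.*

*(b) The whole run takes $\tilde O\big(\sqrt d\,(\sqrt N\,m\,d_{\max}+m^\omega)\big)$ flops, and the memory is $\tilde O(d+m^2)$.*

*Remark 3.4.* Suppose $m_t=O(m)$. Then (b) gives $\tilde O(Nm^{2.5})$ flops whenever $N\ge m^{2\omega-4}$. For $N\ge m$ its memory is also $\tilde O(Nm)$.

**Roadmap of the proof for Theorem 3.3.** Step 1 bounds the support of $x$ and the cost of a refresh. Step 2 represents the iterates implicitly and bounds the number of refreshes. Step 3 shows that a step preserves centrality. Step 4 combines these facts.

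#### Step 1: keeping the plans sparse

**Lemma 3.5.** *With probability at least $1-U^{-2}$, the following holds for all $t\ge1$ and all states simultaneously. If group $t$ is good, then only $O(d_tL^4)$ of its rows have $\log\ell_e\ge-2/L$.*

*Proof.* Fix $t$ and write $k=k_t$. Let $\mathcal E$ be the family of all sets

$$\{e\text{ in group }t:\ A_e^\top\hat B^{-1}A_e\ge s_e(y_t)^2\}.$$

Here $y_t$ is arbitrary. The matrix $\hat B\succ0$ is any nonnegative combination of $O(d_tL^2)$ matrices $A_eA_e^\top$ from the group, with the constant from (T2).

Once the rows used in $\hat B$ are fixed, membership is decided by the sign of $A_e^\top\operatorname{adj}(\hat B)A_e-s_e^2\det\hat B$. This is a polynomial of degree at most $d_t+2$ in $O(d_tL^2)$ variables. Counting the choices of rows and applying (T3) gives $|\mathcal E|\le\exp(O(d_tL^3))$. The family does not depend on the levels.

For $E\in\mathcal E$ and $0\le j\le L$, call $(E,j)$ *bad* if $E$ has at least $1024k$ rows of level at least $j$ and no row of level at least $j+6$. Put $\nu=|E|2^{-j}$.

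- If $\nu\le512k$, then (T4) bounds the probability of the first condition by $8\cdot2^{-k}$.
- If $\nu>512k$, then $j+6\le L$, because $|E|\le2^L$. The expected number of rows of level at least $j+6$ is $\nu/64>8k$. Now (T4) bounds the probability of the second condition by $8\cdot2^{-k}$.

By the choice of $k_t$ and a union bound, with probability at least $1-U^{-2}$ no group has a bad pair. Assume this, and take any state in which group $t$ is good.

By (T2), some $\hat B$ as above approximates $B_t$ within factors $\exp(\pm1/L)$. Put $\rho_e=-L\log(A_e^\top\hat B^{-1}A_e/s_e^2)$. Then

$$|L\log\ell_e-(G_e-\rho_e)|\le1.$$

Proposition 3.2(a) gives $G_e\le\rho_e+2$ for every row. The set $E_j=\{e:\rho_e\le j+3\}$ thus has no row of level at least $j+6$. It belongs to $\mathcal E$, as one sees by rescaling $\hat B$. Hence it has fewer than $1024k$ rows of level $j$.

Every row of level $j$ with $\log\ell_e\ge-2/L$ lies in $E_j$. Summing over $j$ proves the lemma. ∎

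Because the lemma covers all states, the iterates may depend on the levels in any way. From now on we assume its conclusion, so good groups have $|Q_t|=\tilde O(d_t)$.

**Lemma 3.6.** *Consider a regular state with $\|F\|_\infty\le\beta/2$ and $\|A^\top x\|_1\le U^2/2$. Refreshing a group $t\ge1$ takes $\tilde O(md_t)$ flops, $\tilde O(d_t)$ memory and one scan of $D^{(t)}$. It increases each $|F_e|$ by at most $U^{-80}$ and changes $A^\top x$ by at most $U^{-80}$ in $\ell_1$. Afterwards the state is regular, and $|\log(\hat\ell_e/\ell_e)|\le U^{-80}$ throughout the group.*

*Proof.* Every entering or leaving row has $\log\ell_e\le-1/(2L)$. Its new or old weight therefore satisfies

$$\log\tau_e\le\big(\beta-\tfrac1{2L}\big)/\alpha=0.01-100L,$$

so $\tau_e^{1-\alpha}\le U^{-100}$. Its term in $B_t$ has norm $\tau_e^{1-\alpha}\ell_e\le U^{-100}$ relative to $B_t$. Thus $B_t$ changes within factors $1\pm U^{-99}$. This proves the claims about $\ell$ and $F$, since $\hat F_e=0$ on entering rows.

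An entering or leaving row also has $x_e=\mu\tau_e/s_e\le U^{-88}$. This proves the claim about $A^\top x$, and regularity follows.

To compute $\hat\ell$, use the solver of Proposition 3.2(d) for $W=B_t^{-1}$. Generate the $m+1$ columns of $W$ indexed by the $u_i$ and $\lambda$, one at a time. The $v$–$v$ block of $B_t$ is diagonal, so $B_tW=I$ gives

$$W_{v_jv_j}=\frac{1-\sum_{k\in\{u_1,\dots,u_m,\lambda\}}(B_t)_{v_jk}W_{kv_j}}{(B_t)_{v_jv_j}}.$$

This first sweep therefore yields the whole diagonal of $W$, and with it $\ell_e$ for all bound constraints. Keep the diagonal and column $\lambda$.

In a second sweep, regenerate column $u_i$ for each $i$ and read row $i$ of $D^{(t)}$. This gives $\ell_e$ for the $m_t$ corresponding constraints. Their levels cost $\tilde O(k_t)$ flops by fast multipoint evaluation. We retain only the rows that pass the threshold, and Lemma 3.5 bounds their number. By Proposition 3.2(d), solver errors are amplified by at most $U^{O(1)}$, so a large constant $C$ gives the required accuracy.

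It remains to compute $\hat g_t$. Under a cap $\|g_t\|_\infty\le R$, the best vector is $(\alpha/30)^2\psi_e/\bar\tau_e$ clipped to $[-R,R]$. The resulting objective, including the term $-R^2/2$, is piecewise quadratic in $R$. We maximize it by sorting the breakpoints. ∎

#### Step 2: solving the normal equation and refreshing lazily

For $t\ge1$, define $C_t$ by $C_ty_t=(u_t,\lambda_t)$. The rows of group 0 then form the matrix $[C_1\cdots C_N]$. Put

$$f_t=\sum_{e\in Q_t}\bar x_e\hat g_eA_e,\qquad K_t=C_t\tilde H_t^{-1}C_t^\top,\qquad z=\bar X_0(g_0-q_0).$$

Block $t$ of the equation $\tilde Hh=A^\top\bar Xg$ reads $\tilde H_th_t=C_t^\top z-\theta f_t$. Substituting this in $\bar S_0q_0=\sum_tC_th_t$ gives

$$\Big(\bar S_0\bar X_0^{-1}+\sum_{t\ge1}K_t\Big)z=\bar S_0g_0+\theta\sum_{t\ge1}C_t\tilde H_t^{-1}f_t. \tag{6}$$

This system is positive definite of order $m+1$. Its solution gives the update of group 0 explicitly.

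The other groups are not updated explicitly. Let $\zeta\in\mathbb R^{m+3}$ be the running sum of the vectors $(z,\theta,\pm\chi)$, and let $\bar\zeta_t$ be its value at the last refresh of group $t$. If $\zeta-\bar\zeta_t=(Z,\Theta,\Lambda)$, summing (5) gives

$$\begin{gathered}h'=\tilde H_t^{-1}(C_t^\top Z-\Theta f_t),\qquad q'_e=A_e^\top h'/\bar s_e,\\ y_t=\bar y_t-(1-\alpha)h',\qquad x_t=\bar x_t-(1+\alpha)\bar X_t(\Theta\hat g_t+q').\end{gathered} \tag{7}$$

One solve thus recovers the group when it is needed. Measure its displacement by the seminorm

$$|(Z,\Theta,\Lambda)|_t^2=Z^\top K_tZ/\bar\mu_t+\Theta^2\|\hat g_t\|^2+\Lambda^2.$$

We will maintain the following condition before every step.

**(I)** All snapshots are good, group 0 has just been refreshed, and $|\zeta-\bar\zeta_t|_t\le L\eta$ for all $t\ge1$.

We view a step as a linear motion of $(x,y,\log\mu)$ during one unit of time.

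**Lemma 3.7.** *Under (I), a step has the following properties.*

*(a) Both $\|q\|_{\bar\tau}$ and $\|g-2q\|_{\bar\tau}$ are at most $\exp(L\eta)\|g\|_{\bar\tau}$.*

*(b) The increment $\Delta\zeta$ satisfies $\sum_{t\ge1}|\Delta\zeta|_t^2\le2\eta^2$.*

*(c) Throughout the step, $\mu$, all $s_e$, and all $x_e$ with $e\in Q$ are within factors $\exp(\pm O(L\eta))$ of their snapshot values. Hence so are $B_t,\ell_e,\tau_e$ and $\sigma_e$.*

*Proof.* (a) Since $\tilde H\succeq A^\top\bar X\bar S^{-1}A$, the map $g\mapsto q$ has spectrum in $[0,1]$. It is self-adjoint for the weights $\bar x_e\bar s_e=\bar\mu_t\bar\tau_e$. By (I), $|\log(\bar\mu_t/\mu)|\le L\eta$, and the claim follows.

(b) In the same way, $\|f_t\|_{\tilde H_t^{-1}}\le\sqrt{\bar\mu_t}\,\|\hat g_t\|_{\bar\tau}$. Also $\|h_t\|_{\tilde H_t}\le2\sqrt{\bar\mu_t}\,\|q_t\|_{\bar\tau}$. From $C_t^\top z=\tilde H_th_t+\theta f_t$ we get

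$$(z^\top K_tz/\bar\mu_t)^{1/2}\le2\|q_t\|_{\bar\tau}+\|g_t\|_{\bar\tau}.$$

Therefore $\sum_t|\Delta\zeta|_t^2\le16\|g\|_{\bar\tau}^2+\eta^2+N\chi^2\le2\eta^2$.

(c) By (b), $|\zeta-\bar\zeta_t|_t\le(L+2)\eta$ during the step. In (7), the quantities $|\Lambda|$, $\|\Theta\hat g_t\|_\infty$ and $\|q'\|_{\bar\tau}\le\|h'\|_{\tilde H_t}/\sqrt{\bar\mu_t}$ are then $O(L\eta)$. Proposition 3.2(b), applied to the snapshot, gives $|q'_e|=O(L\eta)$ for every row of the group, stored or not. Group 0 has moved for only one step, and $\|g_0\|_\infty,\|q_0\|_\infty\le\eta$. ∎

**The refresh tree.** Place groups $1,\dots,N$ at the leaves of a balanced binary tree. A node $V$ has the seminorm $|\cdot|_V^2=\sum_{t\in V}|\cdot|_t^2$ and stores a reference vector $\zeta_V$. After each step we visit the root.

A visit to $V$ does nothing if $|\zeta-\zeta_V|_V<\eta$. Otherwise it *opens* $V$: it refreshes the group if $V$ is a leaf, visits both children if not, and then sets $\zeta_V=\zeta$. Lines 1 and 3 of Algorithm 1 reset all reference vectors to $\zeta$.

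**Lemma 3.8.** *After the visits, $|\zeta-\bar\zeta_t|_t\le L\eta$ for all $t\ge1$. During $T$ iterations that satisfy (I), at most $TL\sqrt{2N}$ openings occur.*

*Proof.* The seminorm and reference vector of a node change only when it is opened or reset. A node is visited whenever its parent is opened. So after the visits, the root satisfies $|\zeta-\zeta_V|_V<\eta$, and every other node satisfies $|\zeta_{\operatorname{parent}(V)}-\zeta_V|_V<\eta$. The path to leaf $t$ has at most $L$ nodes, and $|\cdot|_t\le|\cdot|_V$ on it. The triangle inequality gives the first claim.

Before $V$ is opened, the values $|\Delta\zeta|_V$ since its last opening or reset must sum to at least $\eta$. Nodes at one depth have disjoint sets of leaves. By Lemma 3.7(b) and Cauchy–Schwarz, their values in one step sum to at most $\eta\sqrt{2N}$. Summing over depths and steps gives the second claim. ∎

#### Step 3: preserving centrality

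Let $\Phi=\sum_e\cosh(\kappa F_e)$, where the sum is over all $n$ rows.

**Lemma 3.9.** *Assume (I), and assume that $\hat F$ is within $U^{-80}$ of the snapshot values of $F$. During a step, $\dot\Phi\le0$ whenever $\Phi\ge U^3$.*

*Proof.* All vectors in this proof are restricted to $Q$.

*Derivative of the leverage scores.* In group $t$, put $\phi_e=(r_e\tau_e^{1-\alpha})^{1/2}B_t^{-1/2}A_e/s_e$. Then $\sum_e\phi_e\phi_e^\top=I$ and $\|\phi_e\|_2^2=\sigma_e$. Define a matrix $J$, block diagonal over the groups, by $J_{ef}=\langle\phi_e,\phi_f\rangle^2/\sigma_e$. If the logarithms of the coefficients of the $B_t$ change at rate $\xi$, differentiation shows that $\log\sigma$ changes at rate $(I-J)\xi$.

The matrix $J$ is stochastic, and $\operatorname{diag}(\sigma)J$ is a Gram matrix. So $J$ is self-adjoint for the weights $\sigma$, with spectrum in $[0,1]$. Moreover, for $e\in Q_t$,

$$|(J\xi)_e|\le\Big\|\sum_{f\in Q_t}\xi_f\phi_f\phi_f^\top\Big\|_{\mathrm F}=\langle\xi_t,(J\xi)_t\rangle_\sigma^{1/2}\le\|\xi_t\|_\sigma. \tag{8}$$

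By (3) and Lemma 3.7(c), $|\log(\sigma_e/\bar\tau_e)|\le2\beta$. Consequently $\|J\xi\|\le2\|\xi\|$.

*Derivative of $F$.* The coefficients of $B_t$ are $r_e\mu^{\alpha-1}x_e^{1-\alpha}s_e^{-1-\alpha}$, and $J\mathbf1=\mathbf1$. Hence

$$\dot F=\frac{\dot x}x+\frac{\dot s}s\mp\chi\mathbf1-(I-J)\Big((1-\alpha)\frac{\dot x}x-(1+\alpha)\frac{\dot s}s\Big).$$

Up to entrywise factors $1\pm O(L\eta)$, we have $\dot x/x=(1+\alpha)(g-q)$ and $\dot s/s=(1-\alpha)q$. Proposition 3.2 gives $\|q\|_{\infty,2}\le2\|q\|_{\bar\tau}$ and $\|\mathbf1\|\le50\sqrt d/\alpha$. Thus $\|q\|\le2\eta$ and $\chi\|\mathbf1\|\le0.1\alpha\eta$. It follows that

$$\|\dot F-g-R(g-2q)\|\le0.2\alpha\eta,\qquad R:=(1-\alpha^2)J-(1-\alpha-\alpha^2)I.$$

The spectrum of $R$ lies in $[-(1-\alpha),1-\alpha]$. Using Lemma 3.7(a) and (8),

$$\|R(g-2q)\|_{\bar\tau}\le\exp(3\beta)(1-\alpha)\|g\|_{\bar\tau}\le(1-0.9\alpha)\|g\|_{\bar\tau},$$

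$$\|R(g-2q)\|_{\infty,2}\le(1-\alpha)\|g-2q\|_{\infty,2}+\|g-2q\|_\sigma\le(1-\alpha)\|g\|_{\infty,2}+6\|g\|_{\bar\tau}.$$

Since $6\|g\|_{\bar\tau}\le0.2\alpha\eta$, these give $\|R(g-2q)\|\le(1-0.7\alpha)\eta$. Therefore

$$\|\dot F-g\|\le(1-\alpha/2)\eta. \tag{9}$$

*Derivative of $\Phi$.* By Lemma 3.7(c) and the choice of $c_0$, we have $\kappa|F_e-\hat F_e|\le\alpha/16$. Thus $|\sinh(\kappa F_e)-\psi_e|\le\frac\alpha8(|\psi_e|+1)$. The norm is invariant under sign changes of coordinates, and $\|\dot F\|\le2\eta$. So (9) gives

$$\frac{\dot\Phi}\kappa\le-\frac{\alpha\eta}2\|\psi\|_*+\frac{\alpha\eta}4(\|\psi\|_*+n)=\frac{\alpha\eta}4(n-\|\psi\|_*).$$

Finally, $\|\psi\|_*\ge\|\psi\|_1/\|\mathbf1\|\ge(\Phi/2-n)/U$. This is at least $n$ when $\Phi\ge U^3$. ∎

#### Step 4: completing the proof of Theorem 3.3

The algorithm makes $T=O(L/\chi)=\tilde O(\sqrt d)$ iterations. Since $U\ge U_0$, there are at most $U^2$ steps and refreshes. With probability at least $1-1/U$, Lemma 3.5 holds and all solver constructions succeed. Assume this. The parameter $\mu$ stays in $[U^{-3},U^5]$ by construction.

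**Correctness.** We show by induction over the operations that the state is regular, that $\Phi\le2U^3$, and that $\|A^\top x\|_1\le U^2/2$. The bound on $\Phi$ implies $\|F\|_\infty\le\beta/2$. These statements hold initially by Proposition 3.2(c). As long as they hold, Lemma 3.6 applies to each refresh, and Lemma 3.8 gives (I) before each step.

*A refresh* multiplies $\Phi$ by at most $\exp(\kappa U^{-80})$ and changes $A^\top x$ by at most $U^{-80}$. It leaves $\log\ell_e\ge-1/L-U^{-80}$ on $Q_t$, and $\log\ell_e\le-1/L+U^{-80}$ on the other rows.

*A step* does not increase $\max(\Phi,U^3)$, by Lemma 3.9. By Lemma 3.7(c), $\log\ell_e$ stays within $O(L\eta)$ of its snapshot value, so the conditions on $\ell$ in (3) persist.

The step changes $A^\top x$ by $(1+\alpha)\sum_{t\ge1}(\tilde H_t-\bar H_t)h$. Every variable has a bound constraint with slack at most 10, so

$$\|h\|_\infty\le10\max_e|q_e|. \tag{10}$$

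Hence $\|h\|_\infty\le1$. By Proposition 3.2(d), the change in $A^\top x$ is at most $U^{-70}$ in $\ell_1$.

*For the correction in line 3*, put $h=\tilde H^{-1}(b-A^\top x)$ and $q=S^{-1}Ah$. Proposition 3.2(b) and (10) give

$$\|q\|_\infty^2\le4\|q\|_\tau^2\le\frac4\mu h^\top(b-A^\top x)\le80U^{-2}\|q\|_\infty.$$

So $x$ changes by factors $1\pm80U^{-2}$. The conditions on $\ell$ persist, and $\Phi$ grows by a factor $\exp(O(\kappa U^{-2}))$. As for a step, the new residual satisfies $\|A^\top x-b\|_1\le U^{-70}$.

The growth factors of $\Phi$ have product at most 2, and the errors in $A^\top x$ sum to at most $U^{-60}$. Since $\|b\|_1=N\le U^2/4$, the induction is complete.

At termination $\|A^\top x-b\|_1\le U^{-60}$ and $x^\top s\le2d\mu\le\epsilon/2$. Proposition 3.1 yields an $\epsilon$-solution with $\tilde O(d)$ nonzero entries.

**Space complexity.** The polynomials, snapshots, solvers and reference vectors occupy $\tilde O(d)$ memory. At each tree node with more than $m$ leaves, we store the matrix of $|\cdot|_V^2$. There are $\tilde O(N/m)$ such nodes, so these matrices occupy $\tilde O(Nm)$ memory. At the other nodes we evaluate the seminorm with one solve per leaf.

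We also maintain $\|\hat g\|^2$ and the sum on the right of (6). In implementation (b) we additionally store $\sum_tK_t$, which takes $O(m^2)$ memory.

**Time complexity.** When group $t$ is refreshed, we subtract its old contributions from the stored sums and add its new ones. We generate $K_t$ one column at a time for this purpose. A refresh therefore still costs $\tilde O(md_t)$ flops and $\tilde O(d_t)$ extra memory.

Evaluating one node's seminorm costs $\tilde O(md_{\max})$, and evaluating all of them costs $\tilde O(d)$. Lines 1, 3 and 5 cost $\tilde O(md)$, apart from one system with the matrix of (6) in line 3.

For (a), solve (6) by conjugate gradients. This uses $m+1$ products, each of cost $\tilde O(d)$. Even if all groups are refreshed, an iteration takes $\tilde O(md)$ flops.

For (b), solve (6) explicitly in $O(m^\omega)$ flops. By Lemma 3.8, the run makes $\tilde O(T\sqrt N)=\tilde O(\sqrt{Nd})$ visits and refreshes, each of cost $\tilde O(md_{\max})$. This gives the total time, and it also bounds the number of scans in both implementations. ∎

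## 4. Conclusion

A Wasserstein ball center and its transport plans can be computed to high accuracy in $\tilde O(M+Nm)$ memory. For equal support sizes, an iteration costs nearly linear time in the size of the LP, and for $N\ge m$ the whole run costs $\tilde O(Nm^{2.5})$. We do not claim that this total is optimal, and we leave open whether $\tilde O(Nm^2)$ is possible in the same memory. The logarithmic factors are large, and we have not implemented the method.

## A. Proof of Proposition 3.1

Put $\Delta=\|A^\top x-b\|_1$. Let $\Sigma$ be the sum of the entries of $x$ on the bounds for $u$ and $v$, so that $c^\top x\ge\gamma+2\Sigma$. The coordinates of $A^\top x-b$ give, for every $t$,

$$\langle D^{(t)},\Pi^{(t)}\rangle\le\gamma+\Delta,\qquad E_t:=\|\Pi^{(t)}\mathbf1-w\|_1+\|\Pi^{(t)\top}\mathbf1-a^{(t)}\|_1\le\Sigma+\Delta.$$

Put $\hat w=w/\|w\|_1$. Comparing total masses shows that $\|\hat w-w\|_1\le E_t$ for every $t$.

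We now use the standard rounding of transport plans. Scale down the rows of $\Pi^{(t)}$ whose sums exceed $\hat w$, and then the columns whose sums exceed $a^{(t)}$. The remaining mass is at least

$$1-\|\Pi^{(t)}\mathbf1-\hat w\|_1-\|\Pi^{(t)\top}\mathbf1-a^{(t)}\|_1\ge1-2E_t.$$

Route the missing mass by the north-west corner rule, which adds at most $m+m_t$ entries. Since costs lie in $[0,1]$, the resulting plan costs at most $\gamma+\Delta+2E_t\le c^\top x+3\Delta$.

An optimum of (2) gives a feasible primal point of cost $\mathrm{OPT}$, so $b^\top y\le\mathrm{OPT}$. Since $\|y\|_\infty\le5$, we get $c^\top x=x^\top s+(A^\top x)^\top y\le x^\top s+\mathrm{OPT}+5\Delta$. ∎

## B. Proof of Proposition 3.2

(a) On $Q_t$ we have $\tau_e\le\exp(\beta)\sigma_e\le\exp(\beta)$. This bounds the sum of the weights and gives $\log\ell_e=\alpha\log\tau_e-F_e\le2\beta$. The other rows have $\ell_e<1$.

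(b) On $Q_t$ we have $\tau_e^{-\alpha}=\exp(-F_e)/\ell_e\le1.1$. Since $1\le r_e\le\exp(1)$, it follows that $B_t\preceq3H_t/\mu$. By Cauchy–Schwarz,

$$q_e^2\le\ell_e\,h^\top B_th\le4\|q_t\|_\tau^2.$$

(c) Initially each $Q_t$ is a basis of its group and $\tau=1$ on it. Thus $\ell_e=1$ and $F_e=0$ on $Q$. For $t\ge1$ we have $B_t\succeq I/\delta_0^2$. Every other row has slack at least 3 and $\|A_e\|_2^2\le3$, so $\ell_e<1/2$. Finally,

$$\|A^\top x\|_1\le10Nd+2N(m+1)\le U^2/4.$$

(d) Let $y^0$ be the initial point, whose slacks satisfy $s^0\ge1/U$. Put $q=S^{-1}A(y-y^0)=s^0/s-\mathbf1$. Since $q\ge-1$ and $\|y-y^0\|_\infty\le10$,

$$\sum_e\tau_e|q_e|\le\frac{(A^\top x)^\top(y-y^0)}\mu+2\sum_e\tau_e\le10U^5+4d.$$

By (b), $\|q\|_\infty^2\le4\|q\|_\infty\sum_e\tau_e|q_e|$. Hence $s^0/s\le U^6$, and $s\ge U^{-7}$.

For $t\ge1$, this gives $H_t\preceq6d\mu U^{14}I$. Each variable has a bound constraint with slack at most 10, so (a) bounds each diagonal entry of $B_t^{-1}$ by 200. Thus

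$$\frac1{200d}I\preceq B_t\preceq\frac3\mu H_t\preceq18dU^{14}I,$$

which proves the spectral bounds.

Deleting the row and column of $\lambda_t$ from $P$ leaves a positive definite matrix of the type in (T1). Replace this principal submatrix by its approximation with $\xi=U^{-C-42}$, and call the result $\tilde P$. Then

$$P\preceq\tilde P\preceq P+\xi U^{21}I\preceq(1+U^{-C})P.$$

We apply $\tilde P^{-1}$ through the scalar Schur complement of the coordinate $\lambda_t$, using $O(1)$ applications of the operator from (T1). ∎
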